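# Nowhere differentiable scalarization functionals with uniform level sets and the solidness of domination sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the scalarization functionals with uniform level sets (Gerstewitz' functionals) that are monotone with respect to a given domination set must have points of differentiability. For every closed convex cone with empty interior in an arbitrary Banach space, and every scalarization direction of that cone, we construct a finite, uniformly continuous, monotone scalarization functional that is nowhere Gâteaux differentiable and nowhere pointwise Lipschitz. Combined with known theorems for solid cones, this characterizes solidness by differentiability in separable spaces and in Asplund spaces. The SNC property is no substitute for solidness here.

We then consider nonconvex and nonconical domination sets in separable spaces that are closed, are stable under addition, and have a scalarization direction and a strictly positive functional. All finite continuous monotone scalarization functionals are Gâteaux differentiable outside a Gaussian null set if and only if the recession cone is solid. In contrast, there is such a domination set in $L^2[0,1]$ whose recession cone is a single ray and for which all these functionals are Gâteaux differentiable outside a Haar null set. The results are applied to value functions in vector optimization.

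**Key Words:** Domination sets; Scalarization functionals; Cone-monotone functions; Gâteaux differentiability; Nonsolid cones.

**Mathematics subject classifications (MSC 2020):** 90C29, 49J50, 46G05, 46B40

## 1 Introduction

In this paper, we determine how much differentiability a scalarization functional inherits from the order with respect to which it is monotone. Neither the domination set nor the set shifted in the definition of the functional is assumed to be convex.

The functional $\varphi_{A,\mathbf k}(y)=\inf\{t\mid y\in t\mathbf k-A\}$ is a basic tool of vector optimization [9, 10]. Its Lipschitz properties for sets with free disposal were studied by Tammer and Zălinescu [18]. Bao and Tammer [1] computed its subdifferentials for nonconvex and nonsolid sets $A$ in Asplund spaces. They characterized its local Lipschitz continuity and derived optimality conditions for general domination sets, with sequential normal compactness (SNC) in place of interior points. Their criteria concern a given set at a given point. They lead to the question of what the order alone guarantees: must a finite, continuous and monotone functional $\varphi_{A,\mathbf k}$ have a derivative, or at least a finite slope, anywhere?

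For solid convex cones the answer is positive. Chabrillac and Crouzeix [6] extended Lebesgue's theorem on monotone functions to several variables. Borwein, Burke and Lewis [3] proved Gâteaux differentiability almost everywhere in separable Banach spaces; see [5, 8] for refinements. Lindenstrauss, Preiss and Tišer [14] obtained points of Fréchet differentiability in Asplund spaces. The closest earlier work in the negative direction consists of the examples in [3] and those of Borwein and Goebel [4], which show that such conclusions can fail without interior points. We know of no earlier continuous, nowhere differentiable example for an arbitrary nonsolid cone, or even for the positive cone of $c_0$. That cone is a natural borderline case, because it contains a translate of every compact set.

We prove three results.

- For **every** closed convex cone with empty interior in **every** Banach space, and every scalarization direction of the cone, there is a monotone scalarization functional that is nowhere Gâteaux differentiable (Theorem 3.3). It differs from a linear functional by a function with any prescribed concave modulus of continuity weaker than the Lipschitz one. This gives a converse of the theorems of [3, 14], and a complete alternative for star-shaped domination sets (Theorem 3.5).
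- Let a closed domination set in a separable space be stable under addition and have a scalarization direction and a strictly positive functional. Differentiability outside Gaussian null sets then holds for all finite continuous monotone scalarization functionals exactly when its recession cone is solid (Theorem 4.4).
- In a separable space, the role of a solid cone can be played by a continuous curve whose increments lie deep inside the domination set. This yields differentiability outside Haar null sets, even for an order whose recession cone is a ray (Theorem 4.5 and Example 4.6).

The difficulty in the first result is that, for a generating cone, every monotone function is differentiable almost everywhere along suitable finite-dimensional subspaces containing any given direction. The bad directions must therefore depend on the point. We produce them with a function that records the sign of the *last* large coordinate of a vector. Its formula is modeled on the play operator of hysteresis theory [13]. The coordinates come from a transfinite version, for cones, of the Josefson–Nissenzweig theorem [7]. They are combined in a lacunary series of Weierstrass type.

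Section 2 collects definitions and known results. Section 3 treats cones and star-shaped domination sets, and Section 4 treats nonconical ones. Section 5 contains the application, and Section 6 some conclusions.

## 2 Preliminaries

### 2.1 Scalarization functionals and free disposal

Throughout, $Y$ is a real Banach space, $B(y,r)$ is the closed ball with center $y$ and radius $r>0$, and $\mathbb B=B(\mathbf 0,1)$. A set is *solid* if it has nonempty interior. For a cone $C$ we put
$$C^+:=\{y^*\in Y^*\mid y^*(c)\ge0\ \text{ for all } c\in C\},\qquad C^\perp:=C^+\cap(-C^+).$$
A *domination set* is a set $\Theta\subseteq Y$ containing $\mathbf 0$. Its recession cone is $\Theta_\infty:=\{y\mid \Theta+\mathbb R_+y\subseteq\Theta\}$. A function $f:Y\to\mathbb R$ is $\Theta$-*monotone* if $f(y+\theta)\ge f(y)$ for all $y\in Y$ and $\theta\in\Theta$.

**Definition 2.1. (scalarization functionals).** A vector $\mathbf k\neq\mathbf 0$ is a SCALARIZATION DIRECTION of a nonempty set $A$, written $\mathbf k\in\operatorname{dir}(A)$, if $A+\mathbb R_+\mathbf k\subseteq A$ and $A$ contains no line parallel to $\mathbf k$. The associated scalarization functional is
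$$\varphi_{A,\mathbf k}(y):=\inf\{t\in\mathbb R\mid y\in t\mathbf k-A\}.$$
We denote by $\mathcal S(\Theta,\mathbf k)$ the class of all finite and continuous functionals $\varphi_{A,\mathbf k}$, where $A$ is closed, $\mathbf k\in\operatorname{dir}(A)$, and $A+\Theta\subseteq A$.

For a closed convex cone one has $\operatorname{dir}(C)=C\setminus(-C)$. The following description is standard; cf. [10, Section 2.3].

**Lemma 2.2. (description of $\mathcal S(\Theta,\mathbf k)$).** A function $\varphi:Y\to\mathbb R$ belongs to $\mathcal S(\Theta,\mathbf k)$ if and only if it is continuous, $\Theta$-monotone and satisfies
$$\varphi(y+t\mathbf k)=\varphi(y)+t\qquad(y\in Y,\ t\in\mathbb R).\tag{1}$$

*Proof.* Necessity follows from the definition. Conversely, put $A:=\{y\mid\varphi(-y)\le0\}$. This set is closed, $A+\Theta\subseteq A$, and $\mathbf k\in\operatorname{dir}(A)$. By (1), $y\in t\mathbf k-A$ is equivalent to $\varphi(y)\le t$. Hence $\varphi=\varphi_{A,\mathbf k}$. $\square$

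### 2.2 Differentiability and null sets

We write $\operatorname{osc}(f;U):=\sup_Uf-\inf_Uf$.

**Definition 2.3. (calm and rough points).** A function $f:Y\to\mathbb R$ is CALM (pointwise Lipschitz) at $y$ if $|f(y+h)-f(y)|=O(\|h\|)$ as $h\to\mathbf 0$. It is ROUGH at $y$ if
$$\limsup_{t\downarrow0}\frac{|f(y+th)-f(y)|}{t}=\infty$$
for all $h$ in a residual subset of $Y$.

A function that is rough at $y$ is neither calm nor Gâteaux differentiable there.

**Lemma 2.4. (a test for roughness).** Let $f$ be continuous. It is rough at $y$ if every nonempty open set contains a ball $U$ with
$$\limsup_{t\downarrow0}\ t^{-1}\operatorname{osc}(f;y+tU)=\infty .$$
In particular, $f$ is rough at every point if
$$\limsup_{\rho\downarrow0}\ \rho^{-1}\inf_{z\in Y}\operatorname{osc}(f;B(z,\rho))=\infty.\tag{2}$$

*Proof.* Let $G_j$ be the set of all $h$ such that $|f(y+th)-f(y)|>jt$ for some $t\in(0,1/j)$. It is open. It meets $U$ whenever $\operatorname{osc}(f;y+tU)>2jt$ for some $t<1/j$, so it is dense. Every $h\in\bigcap_jG_j$ has the required property. The last assertion follows from $y+tB(v,\tau)=B(y+tv,t\tau)$. $\square$

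A subset of a separable space is *Gaussian null* if it lies in a Borel set that is null for every nondegenerate Gaussian measure. In finite dimensions these are the Lebesgue null sets. A universally measurable set is *Haar null* if all its translates are null for one Borel probability measure. See [2, Chapter 6].

**Lemma 2.5. (monotonicity with respect to solid cones).** Let $C\subseteq Y$ be a solid convex cone and let $f:Y\to\mathbb R$ be $C$-monotone.

(a) If $u\in\operatorname{int}C$, then $f$ is calm at almost every point of each line $y+\mathbb Ru$.

(b) ([3]) If $Y$ is separable, then $f$ is Gâteaux differentiable outside a Gaussian null set.

(c) ([14, Chapter 12]) If $Y$ is Asplund, then $f$ has a point of Fréchet differentiability.

For (a), scale $u$ so that $u+\mathbb B\subseteq C$. Then $f(y-\|h\|u)\le f(y+h)\le f(y+\|h\|u)$, and Lebesgue's theorem applies on each line.

## 3 Scalarization functionals for nonsolid cones

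We first find positive functionals that serve as coordinates. In a nonseparable space an ordinary sequence need not be enough; see Remark 5.2.

**Lemma 3.1. (weak\* null families of positive functionals).** Let $C$ be a closed convex cone with $\operatorname{int}C=\emptyset$ and $C^\perp=\{\mathbf 0\}$. Let $\mathbf k\in Y$ and $\varepsilon>0$. There are a limit ordinal $\kappa$ and elements $y_\alpha^*\in C^+$, $h_\alpha\in Y$ $(\alpha<\kappa)$ such that:

(a) $\|y_\alpha^*\|=1$, and $\lim_{\alpha\to\kappa}y_\alpha^*(y)=0$ for every $y\in Y$;

(b) $\|h_\alpha\|\le5$ and $y_\alpha^*(h_\alpha)=4$;

(c) $|y_\alpha^*(\mathbf k)|\le\varepsilon$, and $|y_\beta^*(h_\alpha)|\le\varepsilon$ whenever $\alpha<\beta$.

*Proof.* Call $D\subseteq Y$ *total* if no nonzero element of $C^+$ vanishes on $D$. The set $Y$ is total. Choose a total set $D$ of least cardinality. By weak\* compactness of the dual ball, a bounded net in $C^+$ that tends to zero at each point of $D$ is weak\* null, since $\mathbf 0$ is its only possible cluster point.

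Case 1: $D$ is infinite. Write $D=\{d_\alpha\mid\alpha<\kappa\}$, where $\kappa$ is the cardinality of $D$, and argue by transfinite recursion. At stage $\alpha$, the set $\{\mathbf k\}\cup\{d_\beta,h_\beta\mid\beta<\alpha\}$ has cardinality less than $\kappa$. Hence some $y_\alpha^*\in C^+$ of norm one vanishes on it. Choose $h_\alpha$ satisfying (b). Then (c) holds. The net $(y_\alpha^*)$ eventually vanishes at each point of $D$, which gives (a).

Case 2: $D$ is finite. Put $E:=\operatorname{span}D$. We claim that there is no $c>0$ with
$$\|y^*|_E\|\ge c\|y^*\|\qquad(y^*\in C^+).\tag{3}$$
Suppose that (3) holds. By weak\* compactness, the convex cone $K:=\{y^*|_E\mid y^*\in C^+\}$ is closed in $E^*$. It is also pointed. Indeed, if $y_1^*,y_2^*\in C^+$ and $y_1^*+y_2^*$ vanishes on $E$, then $y_1^*+y_2^*=\mathbf 0$ by totality, so $y_1^*\in C^\perp=\{\mathbf 0\}$.

Since $E$ is finite-dimensional, there is $u\in E$ with $\xi(u)\ge\|\xi\|$ for all $\xi\in K$. Thus $y^*(u)\ge c\|y^*\|$ on $C^+$. The bipolar theorem gives $u+c\mathbb B\subseteq C$, a contradiction.

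Consequently, there are $y_n^*\in C^+$ of norm one with $\|y_n^*|_E\|\to0$. This sequence is weak\* null. Choose $h_n$ satisfying (b), and pass inductively to a subsequence satisfying (c). $\square$

The next lemma is the main step. It gives a bounded Lipschitz function that is almost monotone and oscillates fully on every ball of a fixed radius.

**Lemma 3.2. (an oscillating almost monotone function).** Let $C$ be a closed convex cone with empty interior. Let $\mathbf k\in C$ and $\ell\in C^+$ satisfy $\ell(\mathbf k)=1$. For every $\varepsilon>0$ there is $g:Y\to[-1,1]$ such that:

(a) $g$ is $2$-Lipschitz, and $g(y+t\mathbf k)=g(y)$ for all $y$ and $t$;

(b) $g(y+c)\ge g(y)-\varepsilon\ell(c)$ for all $y\in Y$ and $c\in C$;

(c) $g$ takes both values $1$ and $-1$ on every ball of radius $5$.

*Proof.* If $C^\perp$ contains a functional $y^*$ of norm one, take $g(y):=\operatorname{dist}(y^*(y),4\mathbb Z)-1$.

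Otherwise, we may assume that $\varepsilon\le1/4$ and $\varepsilon\|\ell\|\le1/20$. Apply Lemma 3.1 and put
$$z_\alpha^*:=y_\alpha^*-y_\alpha^*(\mathbf k)\,\ell .$$
This family is weak\* null and $\|z_\alpha^*-y_\alpha^*\|\le1/20$. Hence
$$z_\alpha^*(\mathbf k)=0,\qquad\|z_\alpha^*\|\le2,\qquad z_\alpha^*(c)\ge-\varepsilon\ell(c)\quad(c\in C),\tag{4}$$
$$z_\alpha^*(h_\alpha)\ge\tfrac72,\qquad|z_\beta^*(h_\alpha)|\le\tfrac12\quad(\alpha<\beta).\tag{5}$$
Define the finite function
$$p(y):=\sup_{\gamma<\kappa}\ \min\Big\{z_\gamma^*(y)-2,\ \inf_{\gamma<\beta<\kappa}z_\beta^*(y)+2\Big\}\tag{6}$$
and its truncation $g:=\max\{-1,\min\{1,p\}\}$.

If $\delta\ge0$ and $z_\alpha^*(y')\ge z_\alpha^*(y)-\delta$ for all $\alpha$, then $p(y')\ge p(y)-\delta$, and so $g(y')\ge g(y)-\delta$. Together with (4), this proves (a) and (b).

To prove (c), fix $y$ and choose $\alpha$ with $|z_\beta^*(y)|\le1/2$ for all $\beta\ge\alpha$. By (5),
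$$z_\alpha^*(y+h_\alpha)\ge3,\qquad z_\alpha^*(y-h_\alpha)\le-3,\qquad|z_\beta^*(y\pm h_\alpha)|\le1\quad(\beta>\alpha).$$
At $y+h_\alpha$, the term $\gamma=\alpha$ in (6) is at least $1$. At $y-h_\alpha$, every term is at most $-1$. For $\gamma<\alpha$ this follows by taking $\beta=\alpha$ in the infimum, and for $\gamma\ge\alpha$ it follows from the first entry of the minimum. Thus $g(y\pm h_\alpha)=\pm1$, and $\|h_\alpha\|\le5$. $\square$

If $C$ is a closed convex cone and $\mathbf k\in\operatorname{dir}(C)$, separation of $-\mathbf k$ from $C$ gives $\ell\in C^+$ with $\ell(\mathbf k)=1$. Any such $\ell$ may be used in the next theorem.

**Theorem 3.3. (nowhere differentiable scalarization functionals).** Let $Y$ be a Banach space, $C\subseteq Y$ a closed convex cone with empty interior, and $\mathbf k\in\operatorname{dir}(C)$. Let $\ell\in C^+$ satisfy $\ell(\mathbf k)=1$. Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$.

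Then there are $\varphi\in\mathcal S(C,\mathbf k)$ and numbers $\rho_m\downarrow0$ such that:

(i) $\varphi-\ell$ is bounded and has modulus of continuity $\omega$;

(ii) $\varphi(y+c)\ge\varphi(y)+\frac12\ell(c)$ for all $y\in Y$ and $c\in C$;

(iii) $\operatorname{osc}(\varphi;B(y,\rho_m))\ge\omega(\rho_m)/30$ for all $y\in Y$ and all $m$.

In particular, $\varphi$ is rough at every point of $Y$. It is nowhere calm and nowhere Gâteaux differentiable.

*Proof.* Put $M_0:=\|\ell\|$. Choose $r_m\downarrow0$ so rapidly that the numbers $M_m:=\omega(r_m)/r_m$ satisfy
$$M_m\ge100M_{m-1},\qquad\omega(r_{m+1})\le\omega(r_m)/100\qquad(m\ge1).\tag{7}$$
Let $g_m$ be given by Lemma 3.2 with $\varepsilon=2^{-m}/M_m$, and define
$$u_m(y):=\omega(r_m)\,g_m(y/r_m),\qquad u:=\sum_{m\ge1}u_m,\qquad\varphi:=\ell+\tfrac16u .$$
The function $u_m$ is bounded by $\omega(r_m)$, is $2M_m$-Lipschitz, and is constant along $\mathbf k$. It also satisfies $u_m(y+c)\ge u_m(y)-2^{-m}\ell(c)$ for $c\in C$. The series therefore converges uniformly, and (1) and (ii) hold. By Lemma 2.2, $\varphi\in\mathcal S(C,\mathbf k)$.

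To prove (i), let $t=\|y-y'\|>0$, and let $m\ge0$ be the number of indices $j\ge1$ with $r_j\ge t$. If $m\ge1$, concavity gives $M_mt\le\omega(t)$. Also $\omega(r_{m+1})\le\omega(t)$. By (7),
$$|u(y)-u(y')|\le\sum_{1\le j\le m}2M_jt+\sum_{j>m}2\omega(r_j)\le3\omega(t)+3\omega(t).$$

To prove (iii), put $\rho_m:=5r_m$. Every ball $B(y,\rho_m)$ contains points $y_\pm$ with $u_m(y_\pm)=\pm\omega(r_m)$. Since $\|y_+-y_-\|\le10r_m$, we obtain from (7)
$$\begin{aligned}
6\big(\varphi(y_+)-\varphi(y_-)\big)&\ge2\omega(r_m)-60M_0r_m-\sum_{1\le j<m}20M_jr_m-\sum_{j>m}2\omega(r_j)\\
&\ge\Big(2-\frac{60}{100}-\frac{20}{99}-\frac2{99}\Big)\omega(r_m)\ \ge\ \omega(r_m).
\end{aligned}$$
As $\omega(\rho_m)\le5\omega(r_m)$, this is (iii). Finally, (iii) implies (2), and Lemma 2.4 completes the proof. $\square$

**Example 3.4. (sequence spaces).** On $c_0$, let $g$ be the truncation to $[-1,1]$ of
$$y\mapsto\sup_n\ \min\Big\{y_n-2,\ \inf_{j>n}y_j+2\Big\},$$
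and put $f(y):=\sum_{m\ge1}10^{-2m}g(10^{4m}y)$. This function is nondecreasing in each coordinate. The preceding estimates, with $h_n=4e_n$ and $\omega(t)=\sqrt t$, show that it is $\frac12$-Hölder continuous and nowhere Gâteaux differentiable. The same holds for its restriction to $\ell^q$, $1\le q<\infty$.

We now obtain a complete alternative for star-shaped domination sets. These include all convex domination sets and all cones, convex or not.

**Theorem 3.5. (characterization of solidness).** Let $\Theta$ be a domination set in a Banach space $Y$ with $[0,1]\Theta\subseteq\Theta$. Let $C$ be the closed convex cone generated by $\Theta$, and let $\mathbf k\in C\setminus(-C)$. The following are equivalent:

(a) $C$ is solid.

(b) Every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is calm on a dense set.

(c) Every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is calm at some point.

If $Y$ is separable, they are also equivalent to each of the following:

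(d) Every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is Gâteaux differentiable outside a Gaussian null set.

(e) Every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is Gâteaux differentiable at some point.

If $Y$ is Asplund, they are equivalent to (e) and to:

(f) Every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is Fréchet differentiable at some point.

*Proof.* Since $\Theta$ is star-shaped, the finite sums of its elements form a convex cone, whose closure is $C$. A continuous function is therefore $\Theta$-monotone exactly when it is $C$-monotone. Thus $\mathcal S(\Theta,\mathbf k)=\mathcal S(C,\mathbf k)$. If $C$ is solid, Lemma 2.5 gives the other assertions in the stated classes of spaces. If it is not, the functional of Theorem 3.3 violates each of them. $\square$

For a nonsolid cone, this behavior is typical.

**Corollary 3.6. (typical scalarization functionals).** Let $Y,C,\mathbf k,\ell$ be as in Theorem 3.3. Let $\mathcal S_b$ be the complete metric space, with the uniform metric, of all $\varphi\in\mathcal S(C,\mathbf k)$ for which $\varphi-\ell$ is bounded and uniformly continuous. The functionals that are rough at every point form a residual subset of $\mathcal S_b$.

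*Proof.* Let $\mathcal G_j$ consist of those $\varphi\in\mathcal S_b$ for which $\inf_z\operatorname{osc}(\varphi;B(z,\rho))>j\rho$ for some $\rho<1/j$. This set is open.

For $\varphi\in\mathcal S_b$ and $L>\|\ell\|$, the Lipschitz functions
$$\varphi_L(y):=\inf_{z\in Y}\{\varphi(y+z)+L\|z\|\}$$
belong to $\mathcal S_b$ and converge uniformly to $\varphi$ as $L\to\infty$. If $\varphi_0$ is the functional of Theorem 3.3, then $(1-\varepsilon)\varphi_L+\varepsilon\varphi_0\in\mathcal G_j$ for all $\varepsilon\in(0,1)$. Hence $\mathcal G_j$ is dense. Every member of $\bigcap_j\mathcal G_j$ satisfies (2). $\square$

**Remark 3.7. (on the sharpness of Theorem 3.3).**

(a) The condition $\omega(t)/t\to\infty$ cannot be weakened. If it fails for a concave modulus, then $\varphi$ is Lipschitz. It is then calm everywhere, and it has points of differentiability in separable spaces [2] and in Asplund spaces [17].

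(b) The shifted set must be nonconvex, because a continuous convex functional is locally Lipschitz.

(c) If $C-C=Y$, every direction lies in a finite-dimensional subspace $E$ in which $C\cap E$ is solid. By [6], $\varphi$ is differentiable along $E$ almost everywhere on each translate of $E$. So no single direction is bad at all points.

## 4 Scalarization functionals for nonconical domination sets

We turn to domination sets that need not be star-shaped. Up to Theorem 4.4 we make the following assumptions.

(H1) $Y$ is a separable Banach space, and $\Theta$ is a closed domination set with $\Theta+\Theta\subseteq\Theta$ and $\mathbf k\in\operatorname{dir}(\Theta)$.

(H2) There is $\ell\in Y^*$ with $\ell(\theta)>0$ for all $\theta\in\Theta\setminus\{\mathbf 0\}$. We normalize it by $\ell(\mathbf k)=1$.

Stability under addition is transitivity of the order. It is no restriction on the classes $\mathcal S(\Theta,\mathbf k)$, which do not change when $\Theta$ is replaced by the closed additive semigroup it generates. Condition (H2) holds whenever $\Theta$ lies in a pointed closed convex cone, by the Krein–Rutman theorem [12].

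Put $W:=\Theta_\infty$ and $Py:=y-\ell(y)\mathbf k$. Under (H1), $W=\{v\mid\mathbb R_+v\subseteq\Theta\}$ is a closed convex cone containing $\mathbf k$. Part (a) of the next lemma is the familiar description of the tangent wedge of a semigroup; cf. [11].

**Lemma 4.1. (small elements of $\Theta$).**

(a) If $\theta_j\in\Theta$, $s_j\downarrow0$ and $\theta_j/s_j\to v$, then $v\in W$.

(b) For every finite-dimensional subspace $E$ and every $R>0$ there is $c>0$ such that
$$\theta\in\Theta,\quad\|\theta\|\le R,\quad\operatorname{dist}(\theta,E)\le c\|\theta\|\quad\Longrightarrow\quad\ell(\theta)\ge c\|\theta\| .$$

*Proof.* (a) For $t\ge0$, the elements $\lfloor t/s_j\rfloor\theta_j$ of $\Theta$ converge to $tv$.

(b) Otherwise there are nonzero $\theta_j\in\Theta$ such that $\|\theta_j\|\to r\in[0,R]$ and $\theta_j/\|\theta_j\|\to v$, where $v\in E$, $\|v\|=1$ and $\ell(v)\le0$. If $r>0$, then $rv\in\Theta$. If $r=0$, then $v\in\Theta$ by (a). Both conclusions contradict (H2). $\square$

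The next lemma extends functions from compact sets by an infimal convolution adapted to the order.

**Lemma 4.2. (approximate monotone extension).** Let $K\subseteq Y$ be nonempty and compact, and let $g:K\to[-\sigma,\sigma]$ be continuous. Assume that
$$g(y)\le g(x)+\ell(\theta)\quad\text{whenever }x,y\in K,\ \theta\in\Theta,\ P(y+\theta-x)=\mathbf 0.\tag{8}$$
For every $\eta>0$ there is a Lipschitz functional $\psi\in\mathcal S(\Theta,\mathbf k)$ with $|\psi-\ell|\le\sigma$ on $Y$ and $|\psi-\ell-g|\le\eta$ on $K$.

*Proof.* For $L\in\mathbb N$ define
$$\psi_L(y):=\inf\big\{g(x)+\ell(y+\theta)+L\|P(y+\theta-x)\|\ \big|\ x\in K,\ \theta\in\Theta\big\}.$$
This function is Lipschitz and satisfies (1) and $\psi_L\ge\ell-\sigma$. It is $\Theta$-monotone because $\Theta+\Theta\subseteq\Theta$. It increases with $L$, and $\psi_L\le\ell+g$ on $K$.

Fix $y\in K$, and choose $(x_L,\theta_L)$ attaining the infimum up to $1/L$. Then
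$$\ell(\theta_L)+L\|P(y+\theta_L-x_L)\|\le2\sigma+1,$$
and both terms are nonnegative. Along a subsequence, $x_L$ and $\ell(\theta_L)$ converge, and hence so does $\theta_L=P\theta_L+\ell(\theta_L)\mathbf k$. The limits $x\in K$ and $\theta\in\Theta$ satisfy $P(y+\theta-x)=\mathbf 0$. By (8),
$$\lim_L\psi_L(y)\ge g(x)+\ell(y+\theta)\ge\ell(y)+g(y).$$
Dini's theorem shows that $\psi_L\to\ell+g$ uniformly on $K$. Take $\psi:=\min\{\psi_L,\ell+\sigma\}$ with $L$ large. $\square$

**Lemma 4.3. (oscillation near finite-dimensional sets).** Assume that $W$ is not solid. Let $Q$ be a nonempty compact subset of a finite-dimensional subspace, and let $M\ge1$ and $\delta\in(0,1]$. There are $\rho\in(0,\delta)$ and a Lipschitz functional $\psi\in\mathcal S(\Theta,\mathbf k)$ such that $|\psi-\ell|\le\delta$ on $Y$ and
$$\operatorname{osc}(\psi-\ell;B(z,\rho))\ge M\rho\qquad(z\in Q).$$

*Proof.* Let $E$ be the span of $Q\cup\{\mathbf k\}$ and put $N:=4M$. We shall find a vector $w$ with $\|w\|\le2$, a number $s\in(0,\delta/N]$, a compact set $K\subseteq Q+[-1,1]w$ and a continuous function $g:K\to[0,Ns]$ with two properties:

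- condition (8) holds;
- for every $z\in Q$, the function $g$ takes both values $0$ and $Ns$ on $K\cap B(z,2s)$.

Lemma 4.2 with $\sigma=Ns$ and $\eta=Ns/4$ then gives the assertion with $\rho=2s$.

A triple $(x,y,\theta)$ can violate (8) only if $\ell(\theta)<Ns\le1$. In that case $\theta=P(x-y)+\ell(\theta)\mathbf k$ satisfies
$$\|\theta\|\le R:=\|P\|(\operatorname{diam}Q+4)+\|\mathbf k\| .$$
This bound does not depend on $w$ or $s$.

Case 1: $W^\perp$ contains a functional $y^*$ of norm one. Choose $w$ with $\|w\|\le2$ and $y^*(w)=1$. Put
$$K:=Q+[-1,1]w,\qquad g(y):=N\operatorname{dist}(y^*(y),2s\mathbb Z).$$
This function takes both required values on $z+[-s,s]w$.

Let $c$ be given by Lemma 4.1(b) for $E':=E+\mathbb Rw$ and $R$. A violating $\theta$ lies in $E'$, so $c\|\theta\|\le\ell(\theta)<Ns$. By Lemma 4.1(a) and compactness of the unit sphere of $E'$, we have $y^*(\theta)=o(\|\theta\|)$ as $\theta\to\mathbf 0$ in $\Theta\cap E'$. Since $y^*(\mathbf k)=0$, it follows for all sufficiently small $s$ that
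$$g(y)-g(x)\le N|y^*(\theta)|\le c\|\theta\|\le\ell(\theta).$$
Thus there is no violating triple.

Case 2: $W^\perp=\{\mathbf 0\}$. Let $c$ be given by Lemma 4.1(b) for $E$ and $R$. By Lemma 3.1(a), applied to $W$, there is $y^*\in W^+$ of norm one with
$$\|y^*|_E\|\,(N/c+2)<1.\tag{9}$$
Choose $w$ with $\|w\|\le2$ and $y^*(w)=1$. By (9), $w\notin E$. Put $K:=Q\cup(Q+sw)$, and let $g=0$ on $Q$ and $g=Ns$ on $Q+sw$.

A violating triple has $y\in Q+sw$ and $x\in Q$, so $\theta=e-sw$ with $e\in E$. By Lemma 4.1(b), either $c\|\theta\|\le\ell(\theta)<Ns$ or $c\|\theta\|<\operatorname{dist}(\theta,E)\le2s$. In both cases $\|e/s\|\le N/c+2$.

Suppose that violating triples exist for arbitrarily small $s$. Lemma 4.1(a) then gives $e_0\in E$ with $\|e_0\|\le N/c+2$ and $e_0-w\in W$. Hence $1=y^*(w)\le y^*(e_0)$, contradicting (9). So (8) holds for all sufficiently small $s$. $\square$

**Theorem 4.4. (differentiability outside Gaussian null sets).** Under (H1) and (H2), the following are equivalent:

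(a) The recession cone $\Theta_\infty$ is solid.

(b) Every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is Gâteaux differentiable outside a Gaussian null set.

If (a) fails, some $\varphi\in\mathcal S(\Theta,\mathbf k)$ is rough at every point of a dense linear subspace that has full measure for a nondegenerate Gaussian measure. If in addition $\dim Y<\infty$, this functional is nowhere Gâteaux differentiable.

*Proof.* Since $W\subseteq\Theta$, Lemma 2.5(b) shows that (a) implies (b).

Assume that $W$ is not solid. Choose unit vectors $e_i$ $(i\ge1)$ with dense linear span. Choose balls $U_n=B(v_n,\tau_n)$ with $\tau_n\le1$ such that every nonempty open set contains a ball occurring infinitely often in the sequence $(U_n)$.

Starting with $\lambda_1:=1$, we construct positive numbers $\lambda_n,\rho_n$ and Lipschitz functionals $\psi_n=\ell+g_n$ in $\mathcal S(\Theta,\mathbf k)$. At stage $n$, let $L_n$ be a Lipschitz constant of $\ell+\sum_{i<n}2^{-i}g_i$. Apply Lemma 4.3 with
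$$Q_n:=\Big\{\sum_{i\le n}\xi_i\lambda_ie_i+tv_n\ \Big|\ |\xi_i|\le n,\ 0\le t\le1\Big\},$$
$$M_n:=2^n\Big(2L_n+\frac{2n}{\tau_n}+1\Big),\qquad\delta_n:=\min\Big\{\frac{\tau_n}{2n},\rho_1,\dots,\rho_{n-1}\Big\}.$$
This gives $\rho_n$ and $\psi_n$. Then put $\lambda_{n+1}:=\frac12\min\{\lambda_n,\rho_n/n\}$.

The series $\sum_n2^{-n}g_n$ converges uniformly. By Lemma 2.2,
$$\varphi:=\sum_{n\ge1}2^{-n}\psi_n=\ell+\sum_{n\ge1}2^{-n}g_n$$
belongs to $\mathcal S(\Theta,\mathbf k)$. We have $|g_i|\le\rho_n$ for $i>n$. Hence, for $z\in Q_n$,
$$\operatorname{osc}(\varphi;B(z,\rho_n))\ge2^{-n}M_n\rho_n-2L_n\rho_n-\rho_n=nt_n,\qquad t_n:=\frac{2\rho_n}{\tau_n}\le\frac1n.\tag{10}$$

Let $Y_0:=\{\sum_i\xi_i\lambda_ie_i\mid\sup_i|\xi_i|<\infty\}$. It is a dense, $\sigma$-compact linear subspace. Fix $y=\sum_i\xi_i\lambda_ie_i\in Y_0$ and $n\ge\sup_i|\xi_i|$. The point $z:=\sum_{i\le n}\xi_i\lambda_ie_i+t_nv_n$ belongs to $Q_n$, and
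$$\|y+t_nv_n-z\|\le n\sum_{i>n}\lambda_i\le\rho_n .$$
Thus $B(z,\rho_n)\subseteq B(y+t_nv_n,2\rho_n)=y+t_nU_n$. By (10), $\operatorname{osc}(\varphi;y+t_nU_n)\ge nt_n$. Lemma 2.4 shows that $\varphi$ is rough at $y$.

Finally, let $\zeta_i$ be independent standard normal variables. The sequence $(2^{-i}\zeta_i)$ is almost surely bounded. The law of $\sum_i2^{-i}\zeta_i\lambda_ie_i$ is therefore a nondegenerate Gaussian measure carried by $Y_0$. In finite dimensions, $Y_0=Y$. $\square$

One might expect that $Y_0=Y$ can always be achieved, as it can for cones. This is false, because nonconical domination sets have another way of forcing differentiability.

**Theorem 4.5. (differentiability from curves).** Let $\Theta$ be any domination set in a separable Banach space $Y$. Assume that there are a continuous curve $\gamma:\mathbb R\to Y$ and a number $c>0$ with
$$B\big(\gamma(t)-\gamma(s),\,c(t-s)\big)\subseteq\Theta\qquad(s<t).\tag{11}$$
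Then there is a Borel probability measure $\mu$ on $Y$ such that every $\Theta$-monotone function $f:Y\to\mathbb R$ is Gâteaux differentiable $\mu$-almost everywhere. In particular, every continuous $\Theta$-monotone function is Gâteaux differentiable outside a Haar null set.

*Proof.* Let $\nu$ be a nondegenerate Gaussian measure on $\mathbb R\times Y$, and let $\mu$ be its image under $T(s,h):=\gamma(s)+h$. By (11), $f\circ T$ is monotone with respect to the solid convex cone $\{(t,v)\mid\|v\|\le ct\}$.

By Lemma 2.5(b) and regularity of $\nu$, the function $f\circ T$ is Gâteaux differentiable on a $\sigma$-compact set $D$ with $\nu(D)=1$. Differentiating in $h$ alone shows that $f$ is Gâteaux differentiable on $T(D)$. This set is $\sigma$-compact and has $\mu$-measure one.

The argument applies to every translate of $f$, so every translate of the exceptional set is $\mu$-null. It remains to check measurability when $f$ is continuous. A point is exceptional exactly when a finite two-sided directional derivative fails to exist in some direction, or additivity fails for some pair of directions. Indeed, a linear pointwise limit of a sequence of continuous functions is continuous. The exceptional set is thus analytic, and hence universally measurable. $\square$

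**Example 4.6. (a domination set whose recession cone is a ray).** Let $Y=L^2[0,1]$, let $\mathbf k$ be the constant function $1$, and put $\ell(y):=\int_0^1y$. Let $\mathcal N$ be the set of elements of $Y$ with values in $\{0,1,2,\dots\}$. Define
$$\Theta:=\operatorname{cl}\big\{p+h+t\mathbf k\ \big|\ p\in\mathcal N,\ \|h\|\le\tfrac12\ell(p),\ t\ge0\big\}.$$
This set is stable under addition. For $y=p+h+t\mathbf k$ as above, with negative part $y^-$, we have
$$\ell(y)\ge\tfrac12\ell(p)+t,\qquad\|y^-\|\le\|h\|\le\ell(y).\tag{12}$$
Hence $\|y^-\|\le\ell(y)$ on all of $\Theta$. If $y\in\Theta$ and $\ell(y)=0$, then $y\ge0$ and so $y=\mathbf 0$. Thus (H1) and (H2) hold.

The curve $\gamma(s)(x):=\lfloor s+x\rfloor$ is continuous in $L^2[0,1]$. Its increments lie in $\mathcal N$, and $\ell(\gamma(s))=s$. So (11) holds with $c=1/2$.

We claim that $\Theta_\infty=\mathbb R_+\mathbf k$. Let $v\in\Theta_\infty$. For small $s>0$, choose an admissible $y=p+h+t\mathbf k$ with $\|y-sv\|\le s^2$. By (12), $t$ and $\|h\|$ are $O(s)$, and hence so is $\|p\|$. Since $p$ is integer-valued, $\ell(p)\le\|p\|^2=O(s^2)$. Therefore $\|p+h\|_{L^1}=O(s^2)$. It follows that $v$ is an $L^1$-limit of the nonnegative constants $t/s$, which proves the claim.

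By Theorem 4.5, every $\varphi\in\mathcal S(\Theta,\mathbf k)$ is Gâteaux differentiable outside a Haar null set. By Theorem 4.4, one of them is nondifferentiable on a set of full measure for a nondegenerate Gaussian measure.

## 5 Application to vector optimization problems

Let $C$ be a pointed closed convex cone, $\mathbf k\in C\setminus\{\mathbf 0\}$, and let $\Xi\subseteq Y$ be a nonempty closed set of attainable outcomes. A point $\bar y\in\Xi$ is $C$-minimal if $\Xi\cap(\bar y-C)=\{\bar y\}$. For a reference point $a\in Y$, the scalarization of Pascoletti and Serafini [16] is the problem
$$\text{minimize }\ \varphi_{C,\mathbf k}(y-a)\quad\text{subject to }y\in\Xi.\tag{13}$$
Its optimal value is
$$v_\Xi(a)=\inf\{t\in\mathbb R\mid a+t\mathbf k\in\Xi+C\}.\tag{14}$$
A derivative of $v_\Xi$ gives the marginal rates of trade-off along the set of minimal points.

**Theorem 5.1. (marginal rates for scalarized problems).** Let $Y$ be a separable Banach space, and let $C$ and $\mathbf k$ be as above.

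(i) If $C$ is solid and $v_\Xi$ is finite on $Y$, then $v_\Xi$ is Gâteaux differentiable outside a Gaussian null set.

(ii) If $C$ is not solid, there is a closed set $\Xi=\Xi+C$ with the following properties. For every $a$, problem (13) has a finite value and a unique solution $y(a)$. The mapping $a\mapsto y(a)$ is uniformly continuous, and its range is exactly the set of $C$-minimal points of $\Xi$. Nevertheless, $v_\Xi$ is nowhere calm and nowhere Gâteaux differentiable.

*Proof.* (i) By (14), $-v_\Xi$ is $C$-monotone, so Lemma 2.5(b) applies.

(ii) By the Krein–Rutman theorem, there is $\ell\in Y^*$ that is positive on $C\setminus\{\mathbf 0\}$, with $\ell(\mathbf k)=1$. Take $\varphi$ from Theorem 3.3 and put $\Xi:=\{y\mid\varphi(y)\ge0\}$. Then $\Xi+C=\Xi$, and (1) and (14) give $v_\Xi=-\varphi$.

If $\varphi(y)>0$, then $y-\varphi(y)\mathbf k\in\Xi$, so $y$ is not minimal. If $\varphi(y)=0$ and $c\in C\setminus\{\mathbf 0\}$, then $\varphi(y-c)\le-\frac12\ell(c)<0$. Hence the minimal points are exactly the zeros of $\varphi$.

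The solutions of (13) are the points of $\Xi\cap(a-\varphi(a)\mathbf k-C)$. Since $a-\varphi(a)\mathbf k$ is a zero of $\varphi$, it is the only solution. This formula gives the remaining assertions. $\square$

**Remark 5.2. (on the SNC property).** Recall from [15] that a closed set is SNC at a point if every weak\* null sequence of regular normals, taken at points converging to it, is norm null.

Let $Y$ be the Asplund space of continuous functions on the ordinal interval $[0,\omega_1]$ that vanish at $\omega_1$, and let $C$ be its positive cone. Each element of $Y$ vanishes from some countable ordinal on, so $C$ is not solid. Every sequence in $C^+$ consists of positive measures carried by one countable interval $[0,\alpha]$, whose indicator function belongs to $Y$. Hence weak\* null sequences in $C^+$ are norm null.

The regular normals to a closed set $A$ with $A+C\subseteq A$ lie in $-C^+$. Therefore every such set, including $C$ itself, is SNC at all of its points. Theorem 3.3 nevertheless provides one for which $\varphi_{A,\mathbf k}$ is nowhere differentiable. This example also shows why Lemma 3.1 needs uncountable ordinals.

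## 6 Conclusions

For closed convex ordering cones, interior points are exactly what guarantees that every finite continuous monotone scalarization functional has a finite slope somewhere. In separable and in Asplund spaces, the same is true of a derivative. For the nonconical orders satisfying (H1) and (H2), solidness of the recession cone decides differentiability outside Gaussian null sets, but it is not necessary for differentiability outside Haar null sets.

We have not characterized the nonconical orders in infinite dimensions that admit a nowhere differentiable functional. The domination set of Example 4.6 is solid. It remains open whether every nonsolid domination set satisfying (H1) and (H2) admits such a functional.
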